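# Rewriting Parametrised Quantum Circuits: Completeness with Clean Ancillas and an Obstruction without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum circuits have complete equational theories when their angles are numbers. In variational algorithms the angles are functions, and one wants a single derivation that covers all parameter values and keeps every angle differentiable. We prove completeness in this sense for circuits with clean ancillas and no measurement or discarding. We use the known rules for constant circuits, four laws of the phase gate, and the one-qubit Euler rule away from its singular points. These derive every identity between circuits with continuous, differentiable, smooth or analytic angles, through circuits of the same class. For polynomial angles, the constant rules and the four laws suffice. Clean ancillas are essential. For each $n\ge2$ we give an $n$-qubit identity, analytic on a torus of parameters, such that every ancilla-free derivation that is smooth on this torus has a step involving at least $2^{n+1}-2$ angles.

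## 1 Introduction

Parametrised circuits are the basic objects of quantum machine learning and of variational algorithms. A parameter may occur many times, and it may enter the angles through feature maps, classical networks or earlier compiler passes. Wang, Yeung and Koch [1] showed how to differentiate such circuits, and integrate a large class of them, by translating them into algebraic ZX diagrams. The translation gives access to a complete calculus, but the intermediate diagrams need not be circuits.

Circuits have had complete equational theories of their own since the work of Clément, Heurtel, Mansfield, Perdrix and Valiron [2]. Applied to a parametrised identity, these give a separate derivation for each parameter value. The derivations need not fit together: they pass through normal forms, and already on one qubit the Euler angles cannot be chosen continuously. So they do not tell us whether two equal ansätze can be rewritten into one another through ansätze that one could still train.

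We show that they can if clean ancillas are available, using five additional rules on at most three qubits. Without clean ancillas, some smooth periodic identities require rules of exponential size.

### Related Work

Clément, Delorme, Perdrix and Vilmart [3] extended the theory of [2] to circuits with ancillas, and we use their theorem for constant circuits. Clément, Delorme and Perdrix [4] proved that ancilla-free theories need rules on unboundedly many qubits. Their own complete theory still has only a bounded number of parameters per rule. Theorem 21 shows that no such theory is complete for smooth periodic families. Clément [5] has axiomatised the discrete Real-Clifford+CH fragment.

More is known for ZX diagrams. Jeandel, Perdrix and Vilmart [6] proved completeness for angles that are integer-linear in the parameters, with constants in $\frac\pi4\mathbb Z$. Wang [7] proved completeness of the algebraic calculus over every commutative ring, which includes rings of functions. Van de Wetering, Yeung, Laakkonen and Kissinger [8] showed that Clifford ZX rewrites suffice for Clifford circuits in which each parameter occurs once. These derivations leave the class of circuits.

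Equivalence checking for circuits with linear angles is studied in [9, 10]. The optimisers of [11, 12] generate symbolic rules that are complete up to a chosen circuit size and width. To our knowledge, no complete set of circuit rules has been published for arbitrarily many qubits and repeated parameters, even with linear angles.

### Summary of results

Items 1 to 3 concern circuits with clean ancillas and no measurement or discarding.

1. Completeness for affine and polynomial angles, from the constant rules and four laws. (Theorem 8 and Corollary 9)
2. A criterion, by ideal membership, for deriving an equation with affine angles from ancilla-free hypotheses. (Theorem 13)
3. Completeness for continuous, differentiable, smooth and analytic angles, after adding the non-singular Euler rule. This is the main result. (Theorem 16)
4. An exponential lower bound on the rules needed for smooth ancilla-free derivations over a torus, even with borrowed qubits. (Theorem 21)

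Three ideas from [1] guide the proofs. Its Hamming weight gadget becomes a counter that removes the parameters from a circuit. Its sums inside a single diagram become products of reflections. Finally, the lower bound comes from differentiating a circuit and integrating over its parameters.

**Note:** Several supporting lemmas are proved in the appendix.

## 2 Parametrised circuits

### 2.1 Generators

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix a non-empty parameter set $\Theta$ and an additive group $\mathcal A$ of functions $\Theta\to\mathbb T$ that contains the constants. Its elements are called *angles*. Circuits are built by sequential and parallel composition from:

- $H$, $\mathrm{CNOT}$, wire swaps and constant global phases;
- phase gates $P(\varphi)=\mathrm{diag}(1,e^{i\varphi})$ with $\varphi\in\mathcal A$;
- ancilla initialisation $|0\rangle$ and ancilla release $\langle0|$.

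As in [3], circuits are identified up to deformation. A circuit is *constant* if all its angles are constant. It is *ancilla-free* if it has no initialisation or release.

*Affine angles* are the functions $c+k\cdot\theta$ on $\Theta=\mathbb T^d$, with $k\in\mathbb Z^d$. *Polynomial angles* are real polynomials on $\Theta=\mathbb R^d$, read modulo $2\pi$. Our most general angles are the following.

**Definition 1.** A set $\mathcal F$ of real functions on $\Theta$ is *admissible* if it contains the constants and is closed under analytic operations. That is, $\Phi(f_1,\dots,f_r)\in\mathcal F$ whenever $f_1,\dots,f_r\in\mathcal F$ and $\Phi$ is real-analytic on an open set containing the range of $(f_1,\dots,f_r)$. An *$\mathcal F$-angle* is a function $\varphi:\Theta\to\mathbb T$ with $\cos\varphi,\sin\varphi\in\mathcal F$.

Continuous functions on a topological space are admissible. So are the differentiable, $C^r$, smooth or analytic functions on a manifold of the corresponding class.

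### 2.2 Interpretation

A circuit denotes a matrix at each point of $\Theta$. Products are read from right to left, and $C_1=C_2$ means that the matrices agree at every point. A circuit is *valid* if its matrix is an isometry at every point. This expresses that ancillas are released only in the state $|0\rangle$.

### 2.3 Rules

For constant circuits we use the following completeness theorem.

**Theorem 2** ([3, Section 4]). *There is a finite list of rule schemes, each on at most three qubits, that derives every equality between valid constant circuits.*

We write (C) for any such derivation. Every constant isometry between qubit registers has a circuit, unique up to (C), so we use the matrix as a name for the circuit.

We add four laws, for all $\varphi,\psi\in\mathcal A$. In CNOT and in the controlled swap CSWAP, the first qubit is the control.

$$
\begin{array}{rcll}
P(\varphi)\,P(\psi)&\leftrightarrow&P(\varphi+\psi)&\text{(Add)}\\
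P(\varphi)\,|0\rangle&\leftrightarrow&|0\rangle&\text{(Init)}\\
\mathrm{CNOT}\,(P(\varphi)\otimes I)&\leftrightarrow&(P(\varphi)\otimes I)\,\mathrm{CNOT}&\text{(Ctl)}\\
\mathrm{CSWAP}\,(I\otimes P(\varphi)\otimes P(\varphi))&\leftrightarrow&(I\otimes P(\varphi)\otimes P(\varphi))\,\mathrm{CSWAP}&\text{(Swp)}
\end{array}
$$

We write $C_1\sim C_2$ if (C) and these laws rewrite $C_1$ into $C_2$.

The last rule is used only in Section 5. Put $Q(\varphi)=HP(\varphi)H$ and $G(\gamma)=P(\gamma)XP(\gamma)X=e^{i\gamma}I$. The *non-singular Euler rule* is

$$
P(a)\,Q(b)\,P(c)\ \leftrightarrow\ G(\gamma)\,Q(a')\,P(b')\,Q(c').\tag{Eu}
$$

It applies when all seven angles lie in $\mathcal A$, the two sides agree at every point, and $b'$ takes values in $(0,\pi)$.

All rules are sound, so a derivation that starts at a valid circuit contains only valid circuits.

### 2.4 Useful lemmas

**Lemma 3.** *If $K$ is a constant isometry and $KA\sim KB$, then $A\sim B$.*

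*Proof.* The mirror image $K^\dagger$ is a circuit, and $K^\dagger K\sim I$ by (C). ∎

**Lemma 4.** *Let $C_1=C_2$ be valid circuits. There are ancilla-free circuits $V_1,V_2$, with the same angles as $C_1,C_2$, and an initialisation $\iota=I\otimes|0\cdots0\rangle$ such that $V_1\iota=V_2\iota$. Any derivation between $V_1\iota$ and $V_2\iota$ gives one between $C_1$ and $C_2$.*

*Proof.* Move all initialisations to the start and all releases to the end. Insert scalars $\langle0|0\rangle$ until both circuits have equally many of each. Then $C_i\sim(I\otimes\langle0\cdots0|)V_i\iota$. Validity forces $V_i\iota=C_i\otimes|0\cdots0\rangle$. ∎

For a constant orthogonal projector $\Pi$, define

$$
F_\Pi=(I-\Pi)\otimes I+\Pi\otimes X,\qquad K_\Pi=F_\Pi(I\otimes|0\rangle),
$$
$$
E_\varphi(\Pi)=(I\otimes\langle0|)\,F_\Pi\,(I\otimes P(\varphi))\,K_\Pi .
$$

The circuit $E_\varphi(\Pi)$ computes a flag qubit, applies a phase to it and uncomputes it. Its matrix is $e^{i\varphi\Pi}$.

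**Lemma 5.** *The following hold.*

1. *$E_\varphi(|1\rangle\langle1|)\sim P(\varphi)$, $\ E_\varphi(0)\sim I$, and $E_\varphi(\Pi\otimes I)\sim E_\varphi(\Pi)\otimes I$.*
2. *If $K$ is a constant isometry with $\Pi'K=K\Pi$, then $E_\varphi(\Pi')K\sim KE_\varphi(\Pi)$.*
3. *$E_\varphi(\Pi)E_\psi(\Pi)\sim E_{\varphi+\psi}(\Pi)$.*
4. *If $\Pi$ and $\Pi'$ commute, then $E_\varphi(\Pi)E_\psi(\Pi')\sim E_\psi(\Pi')E_\varphi(\Pi)$.*
5. *If $\Pi\Pi'=0$, then $E_\varphi(\Pi)E_\varphi(\Pi')\sim E_\varphi(\Pi+\Pi')$.*

Call a circuit *monomial* if it is a product of constant permutation matrices and of gates $E_\varphi(\Pi)$ with $\Pi$ diagonal.

**Lemma 6.** *If two monomial circuits satisfy $C_1=C_2$, then $C_1\sim C_2$.*

*Proof.* Use Lemma 5. Move the permutations to the right by item 2, split the projectors by item 5, and collect terms by items 3 and 4. The result is $\prod_yE_{\varphi_y}(|y\rangle\langle y|)$ times a permutation. The matrix determines the permutation and each function $\varphi_y$. ∎

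## 3 Rewriting circuits with affine angles

In [1], an integral over $\theta$ is computed by comparing the Hamming weights on the wires that carry $\theta$ and $-\theta$. We keep the running difference of these weights in a register. Replacing each phase gate by an update of this register gives a constant circuit, to which Theorem 2 applies. The work lies in carrying the resulting derivation back to the original circuit.

Let $V=g_m\cdots g_1$ be ancilla-free, with each gate either constant or of the form $P(\pm\theta_j)$. Add a control qubit and a counter register with basis $|l\rangle$, $l\in(\mathbb Z/L)^d$. Here $L>2m+2$ is a power of two. Let $S_j$ add one to coordinate $j$ of the counter. For each gate $g$ define two gates $\tilde g$ and $\hat g$.

- If $g$ is constant, both are the controlled version of $g$.
- If $g=P(\epsilon\theta_j)$ acts on qubit $q$, with $\epsilon=\pm1$, let $\Pi$ project onto the states in which the control and $q$ are both $1$. Put

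$$
\tilde g=\Pi\otimes S_j^{\epsilon}+(I-\Pi)\otimes I,\qquad \hat g=E_{\epsilon\theta_j}(\Pi\otimes I)\,\tilde g .
$$

Write $\tilde V_t=\tilde g_t\cdots\tilde g_1$ and $\hat V=\hat g_m\cdots\hat g_1$. The circuits $\tilde V_t$ are constant.

For $b\in\{0,1\}$, let $B_b=|b\rangle\otimes I\otimes|+\rangle$, where $|+\rangle$ is the uniform counter state. Every $S_j$ fixes $|+\rangle$. Applying (C) and items 1 and 2 of Lemma 5 gate by gate, we obtain

$$
\hat VB_1\sim B_1V,\qquad \hat VB_0\sim B_0.\tag{1}
$$

**Lemma 7.** *Let $|x\rangle$ be a basis state with $V|x\rangle=|x\rangle$ for all $\theta$, and let $k$ be a counter value. Let $\tau$ be the permutation matrix that transposes $|1,x,k\rangle$ and $|0,x,k\rangle$. Then $\hat V\tau\sim\tau\hat V$.*

*Proof.* Let $[l-k]$ be the representative of $l-k$ with all coordinates in $[-L/2,L/2)$. Let $D$ be a monomial circuit on the counter with

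$$
D|l\rangle=e^{i[l-k]\cdot\theta}|l\rangle,
$$

and let $D^{-1}$ be a monomial circuit for its inverse.

Consider a gate $g=P(\epsilon\theta_j)$. Conjugation by $D$ multiplies the entries of $S_j^\epsilon$ by $e^{i\epsilon\theta_j}$, except where the representative wraps around. There the factor is $e^{i\epsilon(1-L)\theta_j}$. Let $\Sigma$ project onto the counter values reached by wrapping around. These satisfy $[l-k]_j=-L/2$ if $\epsilon=1$, and $[l-k]_j=L/2-1$ if $\epsilon=-1$. Lemma 6 gives

$$
\hat g\sim D\,\Phi\,\tilde g\,D^{-1},\qquad \Phi=E_{\epsilon L\theta_j}(\Pi\otimes\Sigma).\tag{2}
$$

For a constant gate, (2) holds with $\Phi=I$, since $D$ acts on other qubits.

Now put

$$
\tau_t=\tilde V_t\,\tau\,\tilde V_t^\dagger=I-v_tv_t^\dagger,\qquad v_t=\tilde V_t\big(|1,x,k\rangle-|0,x,k\rangle\big).
$$

Every counter value in the support of $v_t$ satisfies $|[l-k]_j|\le m<L/2-1$ for all $j$. So $\Pi\otimes\Sigma$ annihilates $v_t$ and commutes with the constant unitary $\tau_t$. By item 2 of Lemma 5, $\Phi\tau_t\sim\tau_t\Phi$. Together with (2) and $\tilde g_t\tau_{t-1}\sim\tau_t\tilde g_t$, this gives

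$$
\hat g_t\,(D\tau_{t-1}D^{-1})\sim(D\tau_tD^{-1})\,\hat g_t .
$$

Hence $\hat V(D\tau D^{-1})\sim(D\tau_mD^{-1})\hat V$.

The entries of $V$ are Laurent polynomials in $z_j=e^{i\theta_j}$. On control value $1$, the matrix $\tilde V_m$ is obtained from $V$ by substituting the commuting unitaries $S_j$ for the $z_j$. Since $V|x\rangle=|x\rangle$ is an identity of Laurent polynomials, $\tilde V_m$ fixes $|1,x,k\rangle$. It also fixes $|0,x,k\rangle$, so $\tau_m=\tau$. Finally, $D\tau D^{-1}\sim\tau$ by Lemma 6. ∎

**Theorem 8.** *Let $C_1,C_2$ be valid circuits with affine angles, with clean ancillas allowed. If $C_1=C_2$, then $C_1\sim C_2$.*

*Proof.* By Lemma 4 it suffices to derive $V\iota\sim\iota$ from $V\iota=\iota$, where $V=V_2^\dagger V_1$. By (Add), we may assume that $V$ has the form above.

Let $\sigma$ be the product of the transpositions of Lemma 7, over all $k$ and all basis states $|x\rangle$ in the range of $\iota$. Then $\hat V\sigma\sim\sigma\hat V$ and $\sigma B_0\iota=B_1\iota$. By (1),

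$$
B_1V\iota\ \sim\ \hat V\sigma B_0\iota\ \sim\ \sigma\hat VB_0\iota\ \sim\ \sigma B_0\iota\ \sim\ B_1\iota .
$$

Cancel $B_1$ by Lemma 3. ∎

Feature maps often multiply data by weights or by other data. The same four laws cover them.

**Corollary 9.** *Theorem 8 also holds for polynomial angles.*

*Proof.* Apply Lemma 4. The angles that occur, with their constant terms removed, generate a free abelian group. Let $f=(f_1,\dots,f_r)$ be a basis, so that each angle is $c+k\cdot f$ with $k\in\mathbb Z^r$.

The functions $e^{ik\cdot f}$ are linearly independent. Indeed, restrict finitely many of them to a line through the origin on which their exponents remain distinct. They are orthonormal for the limiting mean over $[0,T]$, because the mean of $e^{ip}$ tends to zero for every non-constant real polynomial $p$.

So $V_1\iota=V_2\iota$ remains true when the $f_i$ are replaced by independent parameters. Apply Theorem 8 and substitute the $f_i$ back into the derivation. ∎

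**Remark 10.** Exchanging phases for additions on a Fourier state is a familiar synthesis technique [13]. Catalysis was used to transfer completeness between graphical calculi in [14]. Writing a swap as a product of local swaps and conjugating each one follows Arrighi, Nesme and Werner [15].

## 4 Rewriting under hypotheses

Non-linear angles satisfy relations that independent parameters do not. We therefore need to know what can be derived from additional equations.

Throughout this section angles are affine. Let $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$, with $\bar z_j=z_j^{-1}$. Every square matrix over $\mathcal R$ is a positive combination of *elementary unitaries*, by which we mean a monomial times a constant unitary.

### 4.1 Unitary matrices over Laurent polynomials

**Lemma 11.** *Every unitary $2^n\times2^n$ matrix over $\mathcal R$ is the matrix of a valid circuit.*

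This is a direct application of oblivious amplitude amplification [16].

Let $\mathbf U$ be the group of infinite unitary matrices over $\mathcal R$ that agree with the identity outside a finite block. It acts on finitely supported vectors, and we write $\|u\|^2=u^\dagger u\in\mathcal R$.

The next statement resembles Bass's description of normal subgroups of stable linear groups [17]. The shear matrices used there are not unitary, so we add vectors with reflections instead.

**Proposition 12.** *Let $N$ be a normal subgroup of $\mathbf U$. Let $\mathcal J_N$ be the ideal generated by the entries of $M-I$ for $M\in N$. Let $u_1,\dots,u_r$ and $v_1,\dots,v_r$ be orthonormal families such that all entries of each $u_i-v_i$ lie in $\mathcal J_N$. Then some $M\in N$ satisfies $Mu_i=v_i$ for all $i$.*

*Proof.* For unit vectors, write $u\equiv v$ if $v\in Nu$. This equivalence relation is preserved by $\mathbf U$. Put $\rho_u=I-2uu^\dagger$. If $u\equiv v$, then $\rho_u$ and $\rho_v$ agree modulo $N$. A coordinate is *fresh* if it lies outside the supports and blocks of everything chosen so far.

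*Step 1: families.* Suppose that two orthonormal families satisfy $u_i\equiv v_i$ for each $i$. Choose witnesses in $N$, and then distinct fresh basis vectors $e_i$. We have $(u_i-e_i)/\sqrt2\equiv(v_i-e_i)/\sqrt2$.

Let $T_u$ be the product of the reflections in the vectors $(u_i-e_i)/\sqrt2$, and define $T_v$ in the same way. These are involutions, and they agree modulo $N$. So $T_vT_u$ lies in $N$, and it sends every $u_i$ to $v_i$. It therefore suffices to prove the proposition for $r=1$.

*Step 2: dilution.* Let $e$ be a basis vector outside the supports of $u$ and $v$. For a constant $0<c\le1$, Step 1 applied to $(u,e)$ and $(v,e)$ gives

$$
u\equiv v\quad\Longrightarrow\quad cu+\sqrt{1-c^2}\,e\ \equiv\ cv+\sqrt{1-c^2}\,e.\tag{3}
$$

For $c=1/\sqrt2$ the converse also holds, because the reflections in the two vectors on the right send $-e$ to $u$ and to $v$.

*Step 3: null vectors.* A *completion* of a vector $w$ is a vector $p$, with support disjoint from that of $w$, such that $\|w\|^2+\|p\|^2=1$. Call $w$ *null* if $p+w\equiv p-w$ for some completion $p$.

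We claim that the same then holds for every completion $p'$. Take a fresh basis vector $e$, and put

$$
y=(p+e)/\sqrt2,\qquad y'=(p'+e)/\sqrt2,\qquad t=\|w\|^2 .
$$

By Step 2, it suffices to find an element of $\mathbf U$ that fixes $w$ and sends $y$ to $y'$.

Let $q$ list the entries of $p$ and of $(p\otimes w)/\sqrt2$ on fresh coordinates. Then $\|q\|^2=(1-t)(1+t/2)$. The vector $y''=q-te/\sqrt2$ satisfies

$$
\|y\|^2=\|y'\|^2=\|y''\|^2=1-t/2,\qquad y^\dagger y''=y'^\dagger y''=-t/2 .
$$

Hence $(y-y'')/\sqrt2$ is a unit vector, and its reflection fixes $w$ and exchanges $y$ with $y''$. The same holds for $y'$. Composing the two reflections proves the claim.

We record three consequences.

- (a) The group $\mathbf U$ preserves null vectors, since the completion can be moved to fresh coordinates.
- (b) If $w$ is null, so is $cw$ for $0<c\le1$, by (3).
- (c) If $w$ has a completion and some positive multiple of $w$ is null, then $w$ is null. Indeed, $2^{-j/2}w$ is null for large $j$ by (b), and we apply the converse of (3) $j$ times.

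*Step 4: sums.* Let $w,w'$ be null, with completions $p,p'$. Consider the following unit vectors. The first block contains the supports of $w$ and $w'$, and the other four blocks are fresh.

$$
x=\Big(\tfrac w2,\ \tfrac w2,\ \tfrac1{\sqrt2},\ \tfrac p{\sqrt2},\ 0\Big),\qquad
x'=\Big(\tfrac{w'}2,\ -\tfrac{w'}2,\ -\tfrac1{\sqrt2},\ 0,\ \tfrac{p'}{\sqrt2}\Big).
$$

We have $x'^\dagger x=-1/2$, so $\rho_{x'}x=x+x'$. Let $Z$ change the sign of the first block. Step 3 gives $x\equiv Zx$ and $x'\equiv Zx'$. Therefore

$$
x+x'=\rho_{x'}x\ \equiv\ \rho_{x'}Zx\ \equiv\ \rho_{Zx'}Zx=Z(x+x').
$$

This says that $(w+w')/2$ is null.

Let $\mathcal M$ be the set of vectors that have a null positive multiple. It is closed under sums, positive scalars and $\mathbf U$. It is therefore closed under every finite matrix over $\mathcal R$. So $\mathcal M$ consists of all vectors with entries in some ideal $\mathcal J'$.

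*Step 5: differences.* We claim that unit vectors satisfy $u\equiv v$ exactly when $u-v\in\mathcal M$. Take a block containing both supports and a fresh copy of it. Put

$$
x_\pm=(u,\pm v)/\sqrt2,\qquad y_\pm=(v,\pm u)/\sqrt2 .
$$

If $u\equiv v$, then $(u,0)\equiv(v,0)$ and $(0,v)\equiv(0,u)$. Step 1 gives $x_+\equiv y_+$.

Conversely, if $x_+\equiv y_+$, then a sign change gives $x_-\equiv y_-$. By Step 1, one element of $N$ sends both $x_\pm$ to $y_\pm$. It sends $(u,0)$ to $(v,0)$, so $u\equiv v$.

A Hadamard transform between the two blocks sends $x_+$ and $y_+$ to $\big(\frac{u+v}2,\pm\frac{u-v}2\big)$. So $x_+\equiv y_+$ exactly when $\big(0,\frac{u-v}2\big)$ is null. This vector has a completion, so the claim follows from (a) and (c).

For $M\in N$ and a basis vector $e$, the claim gives $Me-e\in\mathcal M$. Thus $\mathcal J_N\subseteq\mathcal J'$. If the entries of $u-v$ lie in $\mathcal J_N$, then $u-v\in\mathcal M$, and so $u\equiv v$. ∎

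### 4.2 Derivability and ideals

A *hypothesis* is a pair $(L,R)$ of ancilla-free circuits on the same number of qubits. It is used as an extra rule $L\leftrightarrow R$, with no substitution for its parameters.

**Theorem 13.** *Given a set of hypotheses with affine angles, let $\mathcal J\subseteq\mathcal R$ be the ideal generated by the entries of the matrices $L\otimes\bar L-R\otimes\bar R$. Let $C_1,C_2$ be valid circuits with affine angles such that every entry of $C_1-C_2$ lies in $\mathcal J$. Then (C), the four laws and the hypotheses rewrite $C_1$ into $C_2$, with clean ancillas allowed.*

*If both sides of every hypothesis fix $|0\cdots0\rangle$, the converse also holds.*

*Proof.* Write $\approx$ for derivability with the hypotheses. By Theorem 8, on valid circuits this relation depends only on the matrices. By Lemma 11, it is defined on all unitaries over $\mathcal R$ of size $2^b$.

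Let $N$ consist of those $M\in\mathbf U$ whose upper left $2^b\times2^b$ block is $\approx I$ for all large $b$. This is a normal subgroup.

Let $(L,R)$ be a hypothesis, and put $h=R^\dagger L$. Then $h\approx I$ and $h^\dagger\approx I$. Let $g$ be a constant unitary of the same size. In every larger dimension $2^b$, the commutator of $I\otimes h=h\oplus\cdots\oplus h$ with $g\oplus I$ is $hgh^\dagger g^\dagger\oplus I$. This commutator is $\approx I$, so $hgh^\dagger g^\dagger\in N$.

It follows that the entries of $LgL^\dagger-RgR^\dagger$ lie in $\mathcal J_N$. Constant unitaries span all constant matrices, so $\mathcal J\subseteq\mathcal J_N$.

Apply Proposition 12 to the columns of $C_1$ and $C_2$. We obtain a unitary $M\approx I$ with

$$
M\,(|0\cdots0\rangle\otimes C_1)=|0\cdots0\rangle\otimes C_2 .
$$

Releasing the extra ancillas gives $C_1\approx C_2$.

For the converse, we have $L_{00}=R_{00}=1$, so the entries of $L-R$ lie in $\mathcal J$. Every rewrite then preserves the matrix modulo $\mathcal J$. ∎

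## 5 Rewriting circuits with differentiable angles

Fix an admissible class $\mathcal F$, and let $\mathcal A$ be the group of $\mathcal F$-angles. In view of Theorem 13, it remains to show that our rules generate all algebraic relations among the functions $e^{i\varphi}$.

For a one-qubit unitary $U$, put $\chi(U)=\frac12\mathrm{Tr}(XUXU^\dagger)$. This is a linear combination of entries of $U\otimes\bar U$. Its values on the two sides of (Eu) are

$$
\cos a\cos c-\sin a\cos b\sin c\qquad\text{and}\qquad\cos b'.\tag{4}
$$

**Lemma 14.** *Let $a,b,c\in\mathcal A$, and suppose that the first expression in (4) takes values in $(-1,1)$. Then there are $\gamma,a',b',c'\in\mathcal A$ that complete them to an instance of (Eu).*

Let $\mathcal S$ be the ring of complex Laurent polynomials with one variable $z_\varphi$ for each $\varphi\in\mathcal A$. Write

$$
\operatorname{Cos}\varphi=\frac{z_\varphi+z_\varphi^{-1}}2,\qquad \operatorname{Sin}\varphi=\frac{z_\varphi-z_\varphi^{-1}}{2i}.
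$$

Let $\mathcal I\subseteq\mathcal S$ be the ideal generated by:

- (i) $z_\varphi z_\psi-z_{\varphi+\psi}$, for all $\varphi,\psi\in\mathcal A$;
- (ii) $z_c-e^{ic}$, for constant $c$;
- (iii) $\operatorname{Cos}a\operatorname{Cos}c-\operatorname{Sin}a\operatorname{Cos}b\operatorname{Sin}c-\operatorname{Cos}b'$, for each instance of (Eu).

**Lemma 15.** *If an element of $\mathcal S$ becomes the zero function under $z_\varphi\mapsto e^{i\varphi}$, then it lies in $\mathcal I$.*

*Proof.* We compute modulo $\mathcal I$. Its generators all evaluate to zero. By (i) and (ii), the usual addition formulas hold for $\operatorname{Sin}$ and $\operatorname{Cos}$.

Let $\alpha,\beta\in\mathcal A$ satisfy $|\sin\alpha\sin\beta|<1$ everywhere. Then $\eta=\arcsin(\sin\alpha\sin\beta)$ lies in $\mathcal F$. Lemma 14 applies to $(a,b,c)=(\alpha,\beta+\frac\pi2,\frac\pi2)$, and (4) forces $b'=\frac\pi2-\eta$. So (iii) gives

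$$
\operatorname{Sin}\alpha\,\operatorname{Sin}\beta=\operatorname{Sin}\eta .\tag{5}
$$

Call an element *reduced* if it equals $\mu\operatorname{Sin}\eta$, where $\mu>0$ is a constant and $\eta\in\mathcal F$ takes values in $(-\frac\pi2,\frac\pi2)$.

Take $\beta$ constant in (5). This shows that $\lambda\operatorname{Sin}\alpha$ is reduced for every real $\lambda$ and every angle $\alpha$, with any prescribed $\mu>|\lambda|$. In particular, two reduced elements can be given the same $\mu$. Their sum is then reduced by (5), since

$$
\operatorname{Sin}\eta+\operatorname{Sin}\eta'=2\operatorname{Sin}\Big(\frac{\eta+\eta'}2\Big)\operatorname{Sin}\Big(\frac{\eta-\eta'}2+\frac\pi2\Big)
$$

and $\big|\sin\frac{\eta+\eta'}2\big|<1$. Hence every real linear combination of sines is reduced.

By (i), every element of $\mathcal S$ is a linear combination of the $z_\varphi$. Also $z_\varphi=\operatorname{Sin}(\varphi+\frac\pi2)+i\operatorname{Sin}\varphi$. So every element has the form $\mu\operatorname{Sin}\eta+i\mu'\operatorname{Sin}\eta'$ with both parts reduced. If it evaluates to zero, then $\eta$ and $\eta'$ are the zero function, and the element vanishes by (ii). ∎

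**Theorem 16.** *Let $\mathcal F$ be admissible, and let $C_1=C_2$ be valid circuits with $\mathcal F$-angles. Then (C), (Add), (Init), (Ctl), (Swp) and (Eu) rewrite $C_1$ into $C_2$ through valid circuits with $\mathcal F$-angles, with clean ancillas allowed.*

*Proof.* By Lemma 4 we may assume that $C_i=V_i\iota$. Replace each angle $\varphi$ by an independent parameter $\theta_\varphi$. The resulting circuits $C_1',C_2'$ have affine angles. They are valid because they contain no releases.

By Lemma 15, the entries of $C_1'-C_2'$ lie in $\mathcal I$. Expressing them uses only finitely many generators and variables. For each generator used, adopt the corresponding hypothesis:

- (i) $P(\theta_\varphi)P(\theta_\psi)\leftrightarrow P(\theta_{\varphi+\psi})$;
- (ii) $P(\theta_c)\leftrightarrow P(c)$;
- (iii) the instance of (Eu), with each angle replaced by its parameter.

Each generator is a linear combination of entries of $L\otimes\bar L-R\otimes\bar R$ for its hypothesis. For (iii) this follows from (4). Theorem 13 therefore gives a derivation from $C_1'$ to $C_2'$.

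Substitute $\varphi$ for $\theta_\varphi$ throughout. All angles now lie in $\mathcal A$, and instances of (C) and of the four laws remain instances. The three kinds of hypothesis become (Add), a trivial step and (Eu). ∎

In particular, the derivation can be chosen from the layouts of the two circuits alone.

**Corollary 17.** *Take two circuits with $s$ phase gates in total, and give each phase gate its own variable. Let $\Theta\subseteq\mathbb T^s$ be the set on which both are valid and equal, and assume that it is non-empty. There is one derivation, using clean ancillas, that is correct at every point of $\Theta$ and whose angles are analytic on a neighbourhood of $\Theta$.*

*Proof.* The restrictions to $\Theta$ of functions analytic near $\Theta$ form an admissible class. Apply Theorem 16. ∎

## 6 Integrating circuits: an obstruction without ancillas

In this section all circuits are ancilla-free, $\Theta=\mathbb T^{2k}$, and angles are smooth maps $\Theta\to\mathbb T$.

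We allow every sound rule. A *step* replaces a subcircuit $L$ by any ancilla-free circuit $R$ with $L=R$. At each point of $\Theta$, consider the span of the differentials of all angles in $L$ and $R$. The *rank* of the step is the largest dimension of this span.

The rank is at most the number of non-constant angles in the step. If these angles are smooth functions of $p$ smoothly chosen rule parameters, the rank is at most $p$, however many gates or controls the rule has.

Write a circuit as a word $C=g_m\cdots g_1$, counting swaps as gates. Put $V_t=g_t\cdots g_1$ and $A_t=V_t^{-1}dV_t$. These are matrix-valued one-forms on $\Theta$. Interpolate linearly between them to obtain a polygonal path $A_\tau$, $0\le\tau\le m$. Products of forms are wedge products, and a dot denotes $\partial/\partial\tau$.

**Definition 18.** The *integral* of the word $C$ is

$$
\nu(C)=\int_0^m\!\!\int_\Theta\mathrm{Tr}\big(\dot A_\tau\,A_\tau^{2k-1}\big)\,d\tau .
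$$

Up to a constant factor, this is a Chern–Simons integral [18]. Its change under a step does not depend on the surrounding circuit.

**Lemma 19.** *If $L=R$, then $\nu(C''LC')-\nu(C''RC')=\nu(L)-\nu(R)$ for all words $C',C''$.*

**Lemma 20.** *Let $n\ge2$ and $k=2^n-1$. There is an $n$-qubit circuit $C$ with analytic angles on $\mathbb T^{2k}$ such that $C=I$ and $\nu(C)\ne0$.*

The circuit discretises the loop $e^{2\pi i\tau\Pi(\theta)}$ for a family of projectors $\Pi(\theta)$. This is the loop underlying Bott periodicity [19]. For $k=1$, the same kind of winding integral is used to classify periodically driven systems [20].

**Theorem 21.** *For every $n\ge2$ there is an ancilla-free $n$-qubit circuit $C=I$, with analytic angles on a torus $\Theta$, that has the following property. For every number $b\ge0$ of borrowed qubits, every derivation from $C\otimes I_{2^b}$ to the circuit with no gates, through ancilla-free circuits with smooth angles on $\Theta$, contains a step of rank $2^{n+1}-2$.*

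*Proof.* Take $C$ from Lemma 20, so that $2k=2^{n+1}-2\ge6$. Suppose that every step has rank less than $2k$.

A deformation of a word is a sequence of moves that rearrange swaps, pass a gate through a swap, or exchange gates on disjoint qubits. These are steps of rank at most $2$. So we may assume that every step replaces a contiguous subword $L$ by a word $R$.

The integrands of $\nu(L)$ and $\nu(R)$ are $2k$-forms built from the differentials of the angles in the step. At each point these differentials span fewer than $2k$ dimensions, so both integrands vanish. By Lemma 19, the derivation preserves $\nu$.

But $\nu(C\otimes I_{2^b})=2^b\nu(C)\ne0$, whereas the empty word has integral zero. ∎

**Remark 22.** With clean ancillas, Theorem 16 derives the same identity using rules with at most seven non-constant angles each. Without them, the theories of [2, 4] derive it at each individual point of $\Theta$. Theorem 21 shows that, for large $n$, those pointwise derivations cannot be assembled into a smooth one.

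## 7 Conclusion and further work

With clean ancillas, every identity between valid circuits with differentiable angles can be proved by local rules, without case distinctions on the parameters. Every intermediate object is again a circuit with differentiable angles. Without clean ancillas, no rules of bounded rank achieve this for all smooth periodic families.

Several questions remain open.

1. **Cost of derivations:** We have not tried to bound the length of the derivations or the number of ancillas. The construction is not an efficient equivalence checker.
2. **Ancilla-free affine circuits:** The identity in Theorem 21 uses non-affine angles and the topology of the torus. The theorem does not settle ancilla-free completeness for affine angles or for $\Theta=\mathbb R^d$.
3. **Measurement and discarding:** Equality of expectation values is weaker than equality of circuits. An extension to channels would have to deal with dilations that are related at each point by a unitary that cannot be chosen continuously.
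4. **Minimality:** We do not know whether the four laws are independent.

## Appendix A: Proofs of the rewriting lemmas

**Proof of Lemma 5.** Write $P=P(\varphi)$, and let $\Delta=\mathrm{CNOT}(I\otimes|0\rangle)$ be the copy map. By (Ctl), $(P\otimes I)\Delta\sim\Delta P$. By (C), $\Delta$ is unchanged by swapping its outputs. Hence

$$
(P\otimes I)\Delta\ \sim\ \Delta P\ \sim\ (I\otimes P)\Delta .\tag{6}
$$

We first show that

$$
K_\Pi E_\varphi(\Pi)\sim(I\otimes P)K_\Pi .\tag{7}
$$

Call the outer flag $f$ and the flag inside $E_\varphi(\Pi)$ $f'$, and use superscripts to indicate flags. By (C), $K_\Pi^f$ commutes with $F_\Pi^{f'}$. So the left side of (7) rewrites to

$$
\langle0|^{f'}F_\Pi^{f'}\,P^{f'}\,K_\Pi^{f'}K_\Pi^f .
$$

Since $K_\Pi^{f'}K_\Pi^f=(I\otimes\Delta)K_\Pi$, equation (6) lets us replace $P^{f'}$ by $P^f$. This gate slides to the output, and $\langle0|^{f'}F_\Pi^{f'}K_\Pi^{f'}\sim I$ by (C). This proves (7). By Lemma 3, equation (7) determines $E_\varphi(\Pi)$ up to $\sim$.

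*Item 1.* For $\Pi=|1\rangle\langle1|$ we have $K_\Pi=\Delta$, and we use (6). For $\Pi=0$ we have $K_\Pi=I\otimes|0\rangle$, and we use (Init). The third statement follows from the definition and (C).

*Item 2.* We have $K_{\Pi'}K=(K\otimes I)K_\Pi$. Therefore

$$
K_{\Pi'}E_\varphi(\Pi')K\ \sim\ (K\otimes P)K_\Pi\ \sim\ K_{\Pi'}KE_\varphi(\Pi).
$$

Cancel $K_{\Pi'}$.

*Item 3.* Compose with $K_\Pi$, and use (7) and (Add).

*Item 4.* Let $K$ compute a flag $f$ for $\Pi$ and a flag $f'$ for $\Pi'$. The flags can be computed in either order. By (7), composing $K$ with either product gives $P(\varphi)^fP(\psi)^{f'}K$. Cancel $K$.

*Item 5.* Keep this $K$. Let $S$ be the valid constant circuit that computes a third flag for $\Pi'$, uses it to control a swap of $f$ and $f'$, and uncomputes it. Since $\Pi\Pi'=0$, we have $K=S(K_{\Pi+\Pi'}\otimes|0\rangle)$. By (Swp), (Init) and (7),

$$
KE_\varphi(\Pi)E_\varphi(\Pi')\ \sim\ P^fP^{f'}K\ \sim\ S\,P^f(K_{\Pi+\Pi'}\otimes|0\rangle)\ \sim\ KE_\varphi(\Pi+\Pi').
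$$

Cancel $K$. ∎

**Proof of Lemma 11.** We use the following result of [16]. Suppose that $W$ and $U$ are unitary and that $(\langle0|\otimes I)W(|0\rangle\otimes I)=\sin(\vartheta)U$, with $0<\vartheta<\pi/2$. Put $Z=2|0\rangle\langle0|\otimes I-I$. Then the same block of $(-WZW^\dagger Z)^jW$ is $\sin((2j+1)\vartheta)U$.

Write the given matrix as $U=\sum_ic_iU_i$, with $c_i>0$ and each $U_i$ elementary. By adding terms $cI+c(-I)$, we can arrange that $\sum_ic_i=1/\sin\vartheta$, where $\vartheta=\pi/(4j+2)$ for some $j\ge1$.

Choose a constant unitary $B$ with $B|0\rangle=\sum_i\sqrt{c_i\sin\vartheta}\,|i\rangle$, and put $U_i=I$ for unused indices. Set

$$
W=(B^\dagger\otimes I)\Big(\sum_i|i\rangle\langle i|\otimes U_i\Big)(B\otimes I).
$$

Both $W$ and $W^\dagger$ are products of constant unitaries and gates $E_\varphi(\Pi)$ with affine $\varphi$. The result above, applied at each $\theta$, gives a valid circuit for $U$. ∎

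**Proof of Lemma 14.** Conjugating the right side of (Eu) by $H$ gives

$$
e^{i(\gamma+b'/2)}\begin{pmatrix}\cos\frac{b'}2&-ie^{ic'}\sin\frac{b'}2\\[2pt]-ie^{ia'}\sin\frac{b'}2&e^{i(a'+c')}\cos\frac{b'}2\end{pmatrix}.
$$

Let $U$ be the left side of (Eu), and put $Y=HUH$. Then $\chi(U)=2|Y_{00}|^2-1$, so no entry of $Y$ vanishes anywhere.

Put $b'=\arccos\chi(U)$, which lies in $\mathcal F$ and takes values in $(0,\pi)$. Read off $e^{i\gamma}$, $e^{ia'}$ and $e^{ic'}$ from $Y_{00}$, $Y_{10}$ and $Y_{01}$. Each is a quotient with a nowhere vanishing denominator, so its real and imaginary parts lie in $\mathcal F$. Unitarity forces the fourth entry to agree. ∎

## Appendix B: Proofs for the integral obstruction

**Proof of Lemma 19.** A constant gate leaves $A_t$ unchanged. A phase gate has the form $e^{i\varphi\Pi}$ with $\Pi$ constant, and it contributes the segment

$$
A_{t-1}+u\,V_{t-1}^{-1}(i\,d\varphi\,\Pi)V_{t-1},\qquad0\le u\le1 .
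$$

Locally on $\Theta$ this equals $V^{-1}dV$ with $V=e^{iu\varphi\Pi}V_{t-1}$. Hence $dA_\tau=-A_\tau^2$ for every $\tau$.

For a connection $\mathbb A$ with curvature $\mathbb F=d\mathbb A+\mathbb A^2$, the Chern–Simons form [18] is

$$
\mathrm{CS}(\mathbb A)=(k+1)\int_0^1\mathrm{Tr}\big(\mathbb A\,(u\,d\mathbb A+u^2\mathbb A^2)^k\big)\,du,
$$

and it satisfies $d\,\mathrm{CS}(\mathbb A)=\mathrm{Tr}\,\mathbb F^{k+1}$.

Regard the path $A_\tau$ as a connection $\mathbb A$ on $[0,m]\times\Theta$. Then

$$
u\,d\mathbb A+u^2\mathbb A^2=u\,d\tau\,\dot A+(u^2-u)A^2 .
$$

Since $\dim\Theta=2k$, only the terms with exactly one $d\tau$ survive. We obtain

$$
\mathrm{CS}(\mathbb A)=c_k\,d\tau\,\mathrm{Tr}(\dot AA^{2k-1}),\qquad c_k=k(k+1)\int_0^1u(u^2-u)^{k-1}du\ \ne0 .
$$

So $c_k\nu(C)$ is the integral of $\mathrm{CS}(\mathbb A)$ along the polygon of $C$.

Any closed polygon of connections can be filled with affine triangles. By Stokes' theorem, its Chern–Simons integral equals the integral of $\mathrm{Tr}\,\mathbb F^{k+1}$ over the filling times $\Theta$.

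For a smooth unitary $Y$ on $\Theta$, the map $A\mapsto Y^{-1}AY+Y^{-1}dY$ is affine and conjugates the curvature. It therefore preserves the Chern–Simons integral of a closed polygon.

Since $L=R$, the polygon of $L$ followed by the reversed polygon of $R$ is closed. The polygons of $C''LC'$ and $C''RC'$ differ exactly by its image under this map, with $Y$ the matrix of $C'$. The lemma follows. ∎

**Proof of Lemma 20.** *The projector.* The vector $(\sin a,\sin b,1+\cos a+\cos b)$ never vanishes. Normalising it gives an analytic map $\mathbb T^2\to S^2=\mathbb{CP}^1$. This map has degree $\pm1$, because the south pole has the single regular preimage $(\pi,\pi)$.

Multiplying $k$ binary linear forms gives a map $(\mathbb{CP}^1)^k\to\mathbb{CP}^k$ of degree $k!$. Composing these maps, we obtain an analytic map $\Theta\to\mathbb{CP}^k$ of non-zero degree. Since $k+1=2^n$, it defines a family $\Pi(\theta)$ of rank-one projectors on $n$ qubits.

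The form $(d\Pi)^2$ commutes with $\Pi$. Moreover, $\mathrm{Tr}(\Pi(d\Pi)^2)$ is a non-zero multiple of the pulled-back Fubini–Study form. Hence

$$
\int_\Theta\mathrm{Tr}\big(\Pi(d\Pi)^{2k}\big)=\int_\Theta\big(\mathrm{Tr}(\Pi(d\Pi)^2)\big)^k\ne0.\tag{8}
$$

*The circuit.* The projectors $(I\pm\sigma)/2$, for non-identity Pauli strings $\sigma$, span the Hermitian matrices. Choose a basis $\Pi_1,\dots,\Pi_{4^n}$ among them. Each $e^{if\Pi_j}$ is a single gate $P(f)$ conjugated by a constant ancilla-free circuit.

By the inverse function theorem, for a large integer $M$ we can write

$$
e^{2\pi i\Pi(\theta)/M}=\prod_je^{if_j(\theta)\Pi_j},
$$

where the $f_j$ are real analytic functions on $\Theta$ and are uniformly $O(1/M)$. Let $C$ consist of $M$ copies of this circuit. Then $C=I$.

*Reduction to a winding integral.* Turn on the factors of $C$ one at a time, through $e^{iuf_j\Pi_j}$ for $0\le u\le1$. This gives a closed, piecewise smooth loop $V_\tau$ of unitaries on $\Theta$. Up to reparametrisation, $V_\tau^{-1}dV_\tau$ is the polygon of $C$.

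For any such loop, put $A=V^{-1}dV$ and $B=V^{-1}\dot V$. Then

$$
\dot A=dB+AB-BA,\qquad d(A^{2k-1})=-A^{2k}.
$$

Integration by parts and graded cyclicity of the trace give

$$
\int_\Theta\mathrm{Tr}(\dot AA^{2k-1})=(1-1-1)\int_\Theta\mathrm{Tr}(BA^{2k}).
$$

Therefore

$$
\nu(C)=-\oint\!\int_\Theta\mathrm{Tr}(BA^{2k})\,d\tau=-\frac1{2k+1}\int_{S^1\times\Theta}V^*\,\mathrm{Tr}\big((g^{-1}dg)^{2k+1}\big).\tag{9}
$$

The form $\mathrm{Tr}((g^{-1}dg)^{2k+1})$ on the unitary group is closed, so the right side of (9) is a homotopy invariant.

Give each of the $M$ copies a time interval of length $1/M$. Then $V_\tau$ is uniformly within $O(1/M)$ of $e^{2\pi i\tau\Pi}$. For large $M$ the two loops are homotopic, so we may evaluate (9) on the second.

*Evaluation.* For $V=e^{2\pi i\tau\Pi}$ and $\lambda=e^{2\pi i\tau}$, we have

$$
B=2\pi i\,\Pi,\qquad A=(\lambda-1)\big(I+(\bar\lambda-1)\Pi\big)\,d\Pi .
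$$

The form $d\Pi$ exchanges the range and the kernel of $\Pi$. Hence $A^2=-|\lambda-1|^2(d\Pi)^2$, and

$$
\nu(C)=-2\pi i\,(-1)^k\int_0^1|e^{2\pi i\tau}-1|^{2k}\,d\tau\ \int_\Theta\mathrm{Tr}\big(\Pi(d\Pi)^{2k}\big).
$$

This is non-zero by (8). ∎
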